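# A Short Proof That the Non-Symmetric Stationary Rank-1 Fits to a Symmetric Rank-2 Tensor Are Saddles

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a symmetric rank-2 tensor is approximated by a rank-1 tensor, the error can have stationary points that are not symmetric. Gong, Mohlenkamp, and Young proved that all of these, apart from the global maxima, are saddles. Their proof classifies the stationary points, computes and block-diagonalizes the Hessian, and checks the signs of its eigenvalues case by case. We obtain the same theorem by differentiating one identity. The argument needs no classification, no eigenvalue computation, and no cases. It also applies to symmetric targets of any rank whose components are linearly independent.

**Key words.** Tensor Approximation, Symmetric Tensor, Rank-1 Approximation, saddle points

**AMS subject classifications.** 15A69, 37N30, 65K10

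## 1. Introduction

Suppose that a real tensor $T$ with $d>2$ directions is to be fitted by a single separable tensor,

$$T\approx G_1=a\bigotimes_{i=1}^d x_i ,\qquad \|x_i\|=1. \tag{1}$$

This is the first case of approximation in the canonical format (see e.g. [6]). The problem is not convex, and the progress of iterative methods depends on the minima, saddles, and valleys of the error (e.g. [4, 7]). If $T$ is symmetric, one would like to know whether the error can have a local minimum at a $G_1$ that is not.

For global minima the situation is well understood. By a theorem of Banach [1], some best approximation is symmetric, and later work describes when non-symmetric ones can also occur (e.g. [2, 3, 5]). For general stationary points, Gong, Mohlenkamp, and Young [4] studied the model problem

$$T=c\left(\bigotimes_{i=1}^d u(0)+z\bigotimes_{i=1}^d u(\phi)\right),\qquad G_1=a\bigotimes_{i=1}^d u(\alpha_i),\qquad u(t)=\begin{bmatrix}\cos t\\ \sin t\end{bmatrix}, \tag{2}$$

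where $z\ne0$, $\phi\in(0,\pi/2]$, and $c>0$ is chosen to make $\|T\|=1$. Their main theorem [4, Theorem 14] says that every non-symmetric stationary point is a global maximum or a saddle.

The only earlier proof that we know is theirs. It finds the form of the stationary points (Theorem 9), reduces stationarity to one equation (Lemma 10), and excludes exceptional angles (Theorem 11). It then computes each entry of the Hessian (Lemma 12), applies Householder reflections (Lemma 13), and treats four cases. Here we replace that chain by the following observation. Turning two unequal angles in opposite senses gives a direction $v$ in which the Hessian $H$ satisfies $v^*Hv=0$ but $Hv\neq0$, and a symmetric matrix with such a direction is indefinite.

The closest earlier idea is due to Friedland [3, proofs of Theorem 11 and Lemma 12]. At a non-symmetric *best* approximation, he freezes all but three directions, shows that a $2\times2$ slice of $T$ has trace zero, and moves two of the factors through other best approximations. Related arguments appear in [5, Lemma 1] and [2, Lemma 2.1 and Proposition 3.1]. These arguments start from a global optimum and make no statement about the Hessian. Our proof can be viewed as an infinitesimal form of Friedland's that starts from stationarity alone.

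In section 2 we set up the problem.

- We eliminate the scalar $a$, as in [4].
- We factor the difference of two partial derivatives of the error (Lemma 1).

In section 3 we study the non-symmetric stationary points.

- We prove the main theorem (Theorem 3). Its proof uses only Lemma 1.
- We also recover the description of these points in [4, Theorem 9 and Lemma 10], although the main theorem no longer depends on it.

In section 4 we carry the same proof over to targets of higher rank.

The longer computation in [4] yields the whole spectrum of $H$, which is used there to estimate how slowly algorithms pass a saddle. We do not revisit those estimates, or the question of which parameters admit non-symmetric stationary points.

## 2. Fitting a Symmetric Rank-2 Tensor with a Rank-1 Tensor

In this section we write the error as a function of the angles (subsection 2.1) and derive the identity on which the paper rests (subsection 2.2).

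### 2.1. Notation and the Error as a Function of the Angles

We write $\vec\alpha=(\alpha_1,\dots,\alpha_d)$ and $\partial_j=\partial/\partial\alpha_j$. The standard basis vectors are $e_j$, and $^*$ is the transpose. Since $u(t+\pi)=-u(t)$ and signs can be absorbed into $a$, every $G_1$ in (2) can be written with angles in $(-\pi/2,\pi/2]$. Derivatives are taken on all of $\mathbb R^d$. Put

$$n(\vec\alpha)=\Big\langle T,\bigotimes_{i=1}^d u(\alpha_i)\Big\rangle=c\prod_{i=1}^d\cos\alpha_i+cz\prod_{i=1}^d\cos(\alpha_i-\phi). \tag{3}$$

For $\lambda\ge0$, the regularized error is $\|T-G_1\|^2+\lambda a^2=1-2an+(1+\lambda)a^2$. Minimizing over $a$ leaves

$$E(\vec\alpha)=1-\frac{n(\vec\alpha)^2}{1+\lambda}. \tag{4}$$

Points with $n=0$ are global maxima of $E$. At all other points, $\nabla E=0$ is equivalent to $\nabla n=0$. We let $H$ be the Hessian of $E$. As in [4], a *saddle* is a stationary point at which $H$ has both a positive and a negative eigenvalue.

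### 2.2. The Difference of Two Partial Derivatives

Deleting the first two factors from each product in (3) gives

$$\tau(\vec\alpha)=c\prod_{i=3}^d\cos\alpha_i+cz\prod_{i=3}^d\cos(\alpha_i-\phi), \tag{5}$$

which does not depend on $\alpha_1$ or $\alpha_2$.

**Lemma 1.** *Let $v=e_1-e_2$. Then at every $\vec\alpha\in\mathbb R^d$,*

$$v^*\nabla E=g\,\tau,\qquad\text{where}\quad g=\frac{2n\sin(\alpha_1-\alpha_2)}{1+\lambda}. \tag{6}$$

*Proof.* For any $\theta$, the subtraction formula for the sine gives

$$(\partial_1-\partial_2)\big[\cos(\alpha_1-\theta)\cos(\alpha_2-\theta)\big]=-\sin(\alpha_1-\alpha_2). \tag{7}$$

Using this in (3) with $\theta=0$ and $\theta=\phi$ gives $v^*\nabla n=-\sin(\alpha_1-\alpha_2)\,\tau$. By (4), $\nabla E=-2n\nabla n/(1+\lambda)$. ∎

**Remark 2.** The function $\tau$ is the trace of the $2\times2$ matrix obtained by contracting $T$ with $u(\alpha_3),\dots,u(\alpha_d)$, which is the quantity used in [3]. It also governs the symmetric states. If all the angles are equal, then the gradient of (6) reads $Hv=\frac{2n\tau}{1+\lambda}v$, and by symmetry the same holds for every $e_1-e_k$. This is the transverse eigenvalue of multiplicity $d-1$ in [4, Lemma 3]. Its second factor, left without interpretation there, is thus a trace.

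## 3. Analysis with Symmetric $T$ and Asymmetric $G_1$

In this section the angles are not all equal. In subsection 3.1 we prove the main theorem. In subsection 3.2 we describe the points to which it applies.

### 3.1. The Hessian at a Non-Symmetric Stationary Point

**Theorem 3** ([4, Theorem 14]). *Let $d>2$, $z\neq0$, $\phi\in(0,\pi/2]$, and $\lambda\geq 0$. Suppose that the entries of $\vec\alpha\in(-\pi/2,\pi/2]^d$ are not all equal, that $n(\vec\alpha)\ne0$, and that $\nabla n(\vec\alpha)=0$. Then $\vec\alpha$ is a saddle of $E$.*

*Proof.* Permute the directions so that $\alpha_1\ne\alpha_2$. Then $0<|\alpha_1-\alpha_2|<\pi$, so $g\ne0$ at $\vec\alpha$. Since $\nabla E=0$ there, (6) gives $\tau=0$. Taking the gradient of the identity (6) at $\vec\alpha$, we therefore have

$$Hv=g\,\nabla\tau. \tag{8}$$

Since $\tau$ does not depend on $\alpha_1$ or $\alpha_2$, it follows that $v^*Hv=0$.

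Next, write

$$\tau=\langle w,u(\alpha_3)\rangle,\qquad w=\Big(c\prod_{i=4}^d\cos\alpha_i\Big)u(0)+\Big(cz\prod_{i=4}^d\cos(\alpha_i-\phi)\Big)u(\phi),$$

where empty products equal 1. If both coefficients in $w$ were zero, then both terms of (3) would be zero, contrary to $n\neq0$. As $u(0)$ and $u(\phi)$ are linearly independent, $w\ne0$. The coordinates of $w$ in the orthonormal basis $u(\alpha_3),u'(\alpha_3)$ are $\tau=0$ and $\partial_3\tau$, so $\partial_3\tau\neq0$. Hence, by (8),

$$(e_3+sv)^*H(e_3+sv)=H_{33}+2s\,g\,\partial_3\tau \tag{9}$$

is a non-constant affine function of $s\in\mathbb R$. It takes both signs, so $H$ has eigenvalues of both signs. ∎

**Remark 4.** The saddle need not be hyperbolic. Take $d=5$, $\tan\phi=1/3$, and $z=-\sqrt{10}/8$, and let the numbers $t_i=\tan\alpha_i$ be $2,2,1,1,1$. Then $\tan(\alpha_i-\phi)=t_i/2$, and the two terms of (3) are $X$ and $-2X$ for some $X>0$. Thus $n=-X$ and $\partial_jn=-Xt_j+2X(t_j/2)=0$. Up to a positive factor, $H$ has diagonal entries $1$ and off-diagonal entries $t_jt_k/2$, so it annihilates $(1,1,-1,-1,-1)^*$. This example is an exception to the last observation in [4, subsection 5.4.2], but it does not affect Theorem 14 there.

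### 3.2. Form of the Non-Symmetric Stationary Points

The condition $\tau=0$ also locates the saddles.

**Theorem 5** ([4, Theorem 9 and Lemma 10]). *Let $\vec\alpha\in(-\pi/2,\pi/2]^d$ satisfy $\alpha_1\ne\alpha_2$ and $n(\vec\alpha)\ne0$. Then $\vec\alpha$ is stationary if and only if*

$$\tau(\vec\alpha)=0,\qquad \cos(\alpha_1+\alpha_2-\phi)=0,\qquad\text{and}\quad \alpha_i\in\{\alpha_1,\alpha_2\}\ \text{ for all } i. \tag{10}$$

*If one angle of such a point equals $\pi/2$, then all the others equal $\phi$.*

*Proof.* By Lemma 1, stationarity implies $\tau=0$, so we may assume $\tau=0$ in both directions of the equivalence. The two terms of (5) are then $P$ and $-P$, where $P=c\prod_{i\ge3}\cos\alpha_i$. As a function of the first two angles,

$$n=P\big[\cos\alpha_1\cos\alpha_2-\cos(\alpha_1-\phi)\cos(\alpha_2-\phi)\big]=-P\sin\phi\,\sin(\alpha_1+\alpha_2-\phi).$$

Thus $P\ne0$, and $\partial_1n=\partial_2n=0$ holds exactly when $\cos(\alpha_1+\alpha_2-\phi)=0$.

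If (10) holds, then by symmetry each $\partial_in$ equals $\partial_1n$ or $\partial_2n$, so $\vec\alpha$ is stationary. Conversely, at a stationary point the argument above applies to any two unequal angles. Every $\alpha_k\ne\alpha_1$ therefore solves $\cos(\alpha_1+\alpha_k-\phi)=0$. This equation has just one solution in $(-\pi/2,\pi/2]$, which gives (10).

Finally, $P\ne0$ means that $\alpha_i\ne\pi/2$ for $i\ge3$. The value $\pi/2$ thus occurs at most once, and if it occurs then by (10) the other value is $\phi$. ∎

By the second condition in (10), we have $\cos\alpha_2=\pm\sin(\alpha_1-\phi)$ and $\cos(\alpha_2-\phi)=\pm\sin\alpha_1$, with the same sign in both. If exactly $m$ of the angles equal $\alpha_1$, then $\tau=0$ becomes

$$\cos^{m-1}(\alpha_1)\sin^{d-m-1}(\alpha_1-\phi)+z\cos^{m-1}(\alpha_1-\phi)\sin^{d-m-1}(\alpha_1)=0,$$

which is the form of the condition given in [4, Lemma 10].

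## 4. Analysis with Symmetric $T$ of Higher Rank

The proof of Theorem 3 used the linear independence of $u(0)$ and $u(\phi)$, but not the fact that there are only two of them. In this section we return to (1), with unit vectors $x_i\in\mathbb R^M$. We set $n=\langle T,\bigotimes_i x_i\rangle$ and regard $E=\|T\|^2-n^2/(1+\lambda)$ as a function on a product of spheres. We have not seen the following statement in the literature.

**Theorem 6.** *Let $d>2$ and $T=\sum_{l=1}^r c_l\bigotimes_{i=1}^d b_l$, where $c_l\in\mathbb R$ and $b_1,\dots,b_r\in\mathbb R^M$ are linearly independent. Then every stationary point of $E$ with $n\ne0$ and with $x_j\ne\pm x_k$ for some $j,k$ is a saddle.*

*Proof.* We may assume $x_1\ne\pm x_2$. Let $x_1$ and $x_2$ move on the unit circle of the plane that they span, with angles $\alpha_1$ and $\alpha_2$. For $j=1,2$ we have $\langle b_l,x_j\rangle=\rho_l\cos(\alpha_j-\theta_l)$, where $(\rho_l,\theta_l)$ are polar coordinates for the projection of $b_l$ onto this plane. By (7), the identity (6) holds with

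$$\tau=\langle w,x_3\rangle,\qquad w=\sum_{l=1}^r\Big(c_l\,\rho_l^2\prod_{i=4}^d\langle b_l,x_i\rangle\Big)b_l .$$

At the stationary point $g\ne0$, so $\langle w,x_3\rangle=0$. Some term of $n=\sum_l c_l\prod_i\langle b_l,x_i\rangle$ is nonzero, and hence so is the corresponding coefficient in $w$. Linear independence gives $w\neq0$.

Now keep $x_4,\dots,x_d$ fixed and move the third vector along the great circle $x_3\cos\alpha_3+(w/\|w\|)\sin\alpha_3$, so that $\tau=\|w\|\sin\alpha_3$. At the stationary point, (8) and (9) hold for the Hessian in the variables $(\alpha_1,\alpha_2,\alpha_3)$, with $\partial_3\tau=\|w\|\ne0$. This Hessian is therefore indefinite. Since the point is stationary, it is a restriction of the full Hessian, which is then indefinite too. ∎

**Remark 7.** Neither $d>2$ nor linear independence can be dropped. For $d=2$, the target $\operatorname{diag}(1,-1)$ has $n=\cos(\alpha_1+\alpha_2)$. For $d=3$, the target $\sum_{l=0}^2\bigotimes_{i=1}^3u(2\pi l/3)$, which is one of the exceptional tensors in [3, Theorem 11], has $n=\frac34\cos(\alpha_1+\alpha_2+\alpha_3)$. In both cases $E$ has non-symmetric global minima.
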